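# A Near-Optimal Integrality Gap and Approximation for Directed Edge-Disjoint Paths

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the maximum edge-disjoint paths problem we are given an $n$-vertex directed graph, possibly with parallel edges, and a list of source-sink pairs. The goal is to connect as many pairs as possible by paths that share no edge. Its natural relaxation is maximum multicommodity flow. The integrality gap of this relaxation is known to be $\Theta(\sqrt n)$ in undirected graphs and in acyclic graphs. For general directed graphs, the best upper bounds in terms of $n$ have been $\tilde O(n^{2/3})$ for simple graphs and $O(n)$ when parallel edges are allowed.

We show that the integrality gap is $O(\sqrt n\log^5 n)$ in all directed graphs, and give a deterministic polynomial-time algorithm with this guarantee. This matches the $\Omega(\sqrt n)$ lower bound on the gap up to logarithmic factors. Since an $n^{1/2-\epsilon}$-approximation is NP-hard, it also determines the exponent of the best approximation ratio, unless P = NP. If each edge may be used $c$ times, we obtain the ratio $O(n^{1/(c+1)}\log^5 n)$. For unsplittable flow with $k$ pairs, under the no-bottleneck assumption, we obtain $O(\sqrt n\log^5 n\log^2 k)$.

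**Keywords:** Directed Graphs, Edge-Disjoint Paths, Flow-Cut Gaps, Integrality Gap, Multicommodity Flow, Unsplittable Flow.

## 1. INTRODUCTION

Multicommodity flow is a relaxation of two kinds of discrete problems. Rounding its dual gives cuts, and rounding the flow itself gives disjoint paths. In directed graphs both roundings can lose a polynomial factor. On the cut side, Chuzhoy and Khanna [9] proved that the flow-cut gap is $\tilde\Omega(n^{1/7})$, even in acyclic graphs, and Bodwin and Samborska [5] recently proved an upper bound of $n^{1/3+o(1)}$. In this paper we determine the loss on the flow side, up to logarithmic factors. We first define the problems and review what is known.

**Directed Edge-Disjoint Paths:** The input is a directed graph $G=(V,E)$ with $n$ vertices and $m$ edges, together with pairs $(s_1,t_1),\dots,(s_k,t_k)$. We must connect a largest possible number of pairs by edge-disjoint paths. Parallel edges are allowed, so the problem includes integer capacities. We call it EDP, and write $F$ for the value of its flow relaxation.

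As a function of $m$, the problem is well understood. There is an $O(\sqrt m)$-approximation, which also bounds the integrality gap [12, 13, 19]. Guruswami *et al.* [11] showed that an $m^{1/2-\epsilon}$-approximation, and hence an $n^{1/2-\epsilon}$-approximation, is NP-hard for every constant $\epsilon>0$. A grid gives an integrality gap of $\Omega(\sqrt n)$ [10].

These lower bounds use sparse graphs, so they leave open whether dense graphs are harder. For simple directed graphs, Chekuri and Khanna [6] obtained the ratio $O(n^{4/5})$, and Varadarajan and Venkataraman [20] improved it to $\tilde O(n^{2/3})$. Both arguments control long paths through a directed multicut that separates all distant pairs. With parallel edges, no sublinear bound in $n$ was known, as far as we are aware. Chekuri, Khanna and Shepherd [7] proved the tight bound $O(\sqrt n)$ for undirected graphs and for acyclic graphs (see also Nguyen [16]). The general directed case remained open.

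**Congestion and Unsplittable Flow:** A routing has *congestion* $c$ if every edge lies on at most $c$ of its paths. With congestion $c$, the ratio $O(\min\{n^{1/c},m^{1/(c+1)}\})$ is achievable [18, 19, 13, 2]. For constant $c$, Chuzhoy *et al.* [8] proved an integrality gap of $n^{\Omega(1/c)}$, using a labeling scheme closely related to that of [9].

In the *unsplittable flow* problem, edges have capacities and pairs have demands and profits. We choose pairs of maximum total profit and send each chosen demand along one path, within the capacities. The *no-bottleneck assumption* says that no demand exceeds the smallest capacity.

**Our Results and Techniques:** Our main result is the following.

THEOREM 1.1. *There is a deterministic polynomial-time algorithm that, given an EDP instance in any $n$-vertex directed graph, connects $\Omega\big(F/(\sqrt n\log^5 n)\big)$ pairs by edge-disjoint paths. In particular, the integrality gap of directed EDP is $\tilde\Theta(\sqrt n)$.*

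To explain the proof, recall the argument of [7] for acyclic graphs. If the flow paths are short, a greedy algorithm works. Otherwise some vertex $v$ carries a $1/\sqrt n$ fraction of the flow. The flow into $v$ and the flow out of $v$ use disjoint edges, and they can be rounded together as one single-commodity flow. In a graph with cycles, these two flows can block each other.

We deal with cycles by rerouting. A union of $j$ simple paths has at most $2j$ edges at each vertex. We show that deleting such a set preserves the relevant cuts of a flow up to a factor of 2, provided the deletion avoids an exceptional set of weight $\tilde O(jn)$. A typical flow path meets exceptional weight $\tilde O(jn/F)$. So $j$ paths destroy only $\tilde O(j^2n/F)$ units of flow, which is affordable until $j$ is about $F/\sqrt n$.

By the theorem of Chuzhoy and Khanna, however, cut conditions do not guarantee good directed flows. We therefore apply the cut argument only to two kinds of demands whose flow-cut gap is small: single-commodity demands and product demands. A hierarchical decomposition splits every flow path into *traversals* of clusters, joined by edges that move forward in a fixed vertex order. All traversals of one cluster can be rerouted by two single-commodity flows and one product flow, with entrances and exits paired arbitrarily. If the paths have few traversals, a greedy algorithm works. If they have many, some cluster can play the role of the vertex $v$.

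Several ingredients have earlier sources. The decomposition uses a local improvement argument that goes back to Räcke [17], and it is a form of expander hierarchy [3, 15]. The robustness of expanders under bounded-degree edge faults was used in undirected graphs by Bodwin, Haeupler and Parter [4]. Our greedy algorithm uses exponential edge lengths as in [1, 2].

The same proof handles congestion, and a standard grouping argument handles demands and profits.

THEOREM 1.2. *There is a deterministic polynomial-time algorithm that, given a directed EDP instance and an integer $c\ge1$, connects $\Omega\big(F/(n^{1/(c+1)}\log^5 n)\big)$ pairs with congestion $c$.*

THEOREM 1.3. *Under the no-bottleneck assumption, directed unsplittable flow with $k\ge 2$ pairs has a deterministic polynomial-time $O(\sqrt n\log^5 n\log^2 k)$-approximation, relative to its flow relaxation.*

We do not claim that Theorem 1.2 is tight for $c\ge2$, and our results do not change the known bounds on the directed flow-cut gap.

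**Organization:** Section 2 contains preliminaries. Section 3 proves Theorem 1.2, whose case $c=1$ is Theorem 1.1. Section 4 proves Theorem 1.3.

## 2. PRELIMINARIES

**Linear programming formulation:** Let $\mathcal P_i$ be the set of paths from $s_i$ to $t_i$. Then $F$ is the optimum of

$$
\text{(LP)}\qquad
\begin{array}{lll}
\max & \sum_{i}\sum_{p\in\mathcal P_i}f_p\\
\text{s.t.} & \sum_{p\ni e}f_p\le1 & \forall e\in E\\
& \sum_{p\in\mathcal P_i}f_p\le1 & \forall i\\
& f_p\ge0 & \forall p.
\end{array}
$$

We assume that there are no loops, that $s_i\ne t_i$ for all $i$, and that some pair is connected. Thus $F\ge1$.

A *flow* for a list of pairs assigns nonnegative amounts to paths connecting these pairs, with at most one unit per pair. Its *value* is the total amount, and the *load* of an edge is the amount that uses it. Concatenating flows may produce walks. We shorten them to simple paths, which does not increase any load. In auxiliary lists, a pair may have equal endpoints, and it is then served by the empty path.

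For a vertex set $S$, the induced subgraph is $G[S]$. For a vertex set $A$ of the graph under consideration, $\bar A$ is its complement, and $\delta^+(A)$ and $\delta^-(A)$ are the sets of edges leaving and entering it. Functions on edges or vertices are extended to sets by summation.

**Bounding the number of edges:** Edge multiplicities may be given in binary. Merge parallel edges and merge identical pairs. Then (LP) becomes a flow problem with fewer than $n^2$ commodities and fewer than $n^2$ capacitated edges. Solve it, and decompose the solution into at most $n^4$ simple paths.

If $F\ge2n^4$, rounding the amount on each path down routes at least $F/2$ pairs on edge-disjoint paths, and we are done. Otherwise we keep at most $2n^4$ copies of each edge, which does not change $F$. We may therefore assume that $m\le2n^6$.

**Product demands:** Let $\nu$ be nonnegative integer vertex weights with total $W>0$. The *product demand* of $\nu$ asks for $\nu(u)\nu(v)/W$ units from $u$ to $v$, for every ordered pair $(u,v)$. If $g$ is the load of any fractional routing of this demand, then for every vertex set $A$,

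$$
g(\delta^+(A))=g(\delta^-(A))\ \ge\ \frac{\nu(A)\nu(\bar A)}{W}\ \ge\ \frac12\min\{\nu(A),\nu(\bar A)\}. \tag{1}
$$

The equality holds because the demand is symmetric. We use the directed product-demand theorem of Leighton and Rao in the following form.

THEOREM 2.1 ([14]). *There are $\beta=O(\log n)$ and a deterministic polynomial-time algorithm with the following behavior. The input is a directed graph on at most $n$ vertices, nonnegative rational capacities $w$, weights $\nu$ as above of size polynomial in $n$, and a number $\phi>0$. The output is one of the following:*

- *a set $A$ with $w(\delta^+(A))<\phi\min\{\nu(A),\nu(\bar A)\}$;*
- *a fractional routing of the product demand of $\nu$ with load at most $(\beta/\phi)\,w(e)$ on every edge $e$.*

Fix an integer $\Lambda=\Theta(\log n)$ with $\Lambda\ge\beta$, $\Lambda\ge1+\log_2n$ and $2^\Lambda\ge8m$.

## 3. ROUNDING THE FLOW

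The proof has four steps. The first shows that a greedy algorithm succeeds whenever the flow can be rerouted around sparse sets of edges. The second splits the flow paths into traversals of clusters. The third shows that traversals can be rerouted. The fourth constructs the final paths.

### 3.1 Step 1: Resilient Flows

For a real number $j>0$, call an edge set $U$ *$j$-sparse* if every vertex is incident with at most $2j$ edges of $U$. Any subset of a union of at most $j$ simple paths is $j$-sparse.

Let $H$ be a directed graph, and let $y$ be a nonnegative function on its edges, which we call a *toll function*. A list of pairs is *$(K,j,\gamma,y)$-resilient* in $H$ if, for every $j$-sparse set $U$, it has a flow of value $K$ in $H$ with these two properties:

**(R₁)** Every edge has load at most $\gamma$.

**(R₂)** Every edge $e\in U$ has load at most $y(e)$.

The flow may depend on $U$, but the toll function may not.

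LEMMA 3.1. *Let $b,c$ be positive integers, let $K>0$ and $\gamma\ge1$, and put $j=K/(4\gamma b)$. Suppose that a list of pairs is $(K,j,\gamma,y)$-resilient in $H$, and that $y(E(H))\le Kb^c/8$. Given $y$, we can in polynomial time connect at least $j$ of the pairs with congestion $c$.*

PROOF. We select simple paths one at a time. Let $u(e)$ be the number of selected paths that use $e$. Give $e$ the length $y(e)b^{u(e)}$, let $\Phi$ be the sum of all edge lengths, and let $U=\{e:u(e)=c\}$. While fewer than $j$ paths have been selected, add a shortest path in $H-U$ among those connecting a pair that is not yet served.

We show by induction that such a path exists, and that adding it multiplies $\Phi$ by at most $1+2\gamma b/K$. Suppose that $i<j$ paths have been selected. Then

$$\Phi\le y(E(H))\,e^{2\gamma bi/K}\le2\,y(E(H)),$$

and so $y(U)\le\Phi/b^c\le K/4$.

The set $U$ is $j$-sparse, so resilience provides a flow of value $K$. Discard its paths that meet $U$. By (R₂), they carry at most $K/4$ units. Also discard the flow of the pairs already served, which is at most $i\le K/4$. At least $K/2$ units remain.

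By (R₁), the total length of the remaining flow is at most $\gamma\Phi$. Hence one of its paths has length at most $2\gamma\Phi/K$, and so does the path we select. Adding that path increases $\Phi$ by at most $b$ times its length, as required. $\square$

The input pairs are $(F,j,1,y)$-resilient for every $j$ when $y\equiv1$, since the optimal solution of (LP) works for every $U$. Apply Lemma 3.1 with $b=2$ and congestion $\Lambda$. Its hypothesis holds because $m\le F2^\Lambda/8$.

We obtain a family $\mathcal Q$ of simple paths for distinct input pairs, such that every edge lies on at most $\Lambda$ of them. From now on,

$$K=|\mathcal Q|\ge F/8 .$$

### 3.2 Step 2: Clusters and Traversals

For an edge set $X$, let $\nu_X(v)$ be the number of edges of $X$ incident with $v$.

LEMMA 3.2. *Given $S\subseteq V$ with $|S|\ge2$, we can in polynomial time find a set $X$ of edges of $G[S]$ such that:*

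1. *every strongly connected component of $G[S]-X$ has at most $|S|/2$ vertices;*
2. *if $X\neq\emptyset$, the product demand of $\nu_X$ has a fractional routing in $G[S]$, which we also find, with load at most $4\Lambda$ on every edge.*

PROOF. We maintain property 1, starting with all edges of $G[S]$ in $X$. If $X$ is empty, stop. Otherwise apply Theorem 2.1 to $G[S]$ with unit capacities, weights $\nu_X$ and $\phi=1/4$. If it returns a routing, we are done.

Suppose it returns a set $A$. Let $B$ be one of $A$ and $S\setminus A$ that has at most $|S|/2$ vertices. Form $X'$ from $X$ by removing all edges incident with $B$ and then adding $\delta^+(A)$. We remove at least $\nu_X(B)/2$ edges and add fewer than $\nu_X(B)/4$. So $|X'|<|X|$.

No edge leaves $A$ in $G[S]-X'$. Each strongly connected component of this graph therefore lies in $B$ or in $S\setminus B$. Those in $B$ are small enough. The sets $X$ and $X'$ agree inside $S\setminus B$, so each remaining component is contained in a strongly connected component of $G[S]-X$. Thus $X'$ has property 1. Replace $X$ by $X'$ and repeat. There are at most $m$ replacements. $\square$

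**The clusters:** The root cluster is $V$. For each cluster $S$ with $|S|\ge2$, let $X_S$ be the set given by Lemma 3.2. The children of $S$ are the vertex sets of the strongly connected components of $G[S]-X_S$, listed in topological order. Clusters with one vertex are leaves.

Listing the leaves from left to right gives a linear order on $V$ in which every cluster is an interval. Each vertex belongs to at most $\Lambda$ clusters, so

$$\sum_S|S|\le\Lambda n. \tag{2}$$

Each edge lies inside at most $\Lambda-1$ clusters, because leaves contain no edges.

**The traversals:** We split each path $P\in\mathcal Q$ recursively, starting with the whole of $P$ at the root. Suppose that a subpath $P'$ has been passed to a cluster $S$.

- If $S$ is a leaf, or if $P'$ uses an edge of $X_S$, we declare $P'$ to be a *traversal* of $S$ and stop.
- Otherwise $P'$ visits children of $S$ in their topological order, each in one contiguous subpath. We pass these subpaths to the corresponding children. The edges of $P'$ between different children are *forward edges* of $P$.

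Thus $P$ is a sequence of traversals joined by single forward edges, and it has at most one traversal of each cluster. Let $r_S$ be the number of traversals of $S$, and let

$$T=\sum_S r_S .$$

The total number of forward edges, counted over all paths, is at most $T$.

OBSERVATION 1. *If $P$ has a traversal of $S$, then all earlier vertices of $P$ precede $S$ in the linear order, and all later vertices of $P$ follow $S$.*

Indeed, the same statement holds for every subpath passed to a cluster. It is vacuous at the root. It passes from a cluster to its children because they are visited in topological order.

### 3.3 Step 3: Rerouting the Traversals

We first show that sparse deletions preserve cuts, outside a small exceptional set.

LEMMA 3.3. *Let $h,j>0$, and let $g$ be a function on the edges of $G[S]$ with $0\le g\le h$. We can in polynomial time find an edge set $R$ with*

$$g(R)\le16\Lambda^2hj|S|$$

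*and with the following property. Let $U$ be any $j$-sparse set, and let $g'$ equal $0$ on $U\setminus R$ and equal $g$ elsewhere. Then every $A\subseteq S$ with $g(\delta^+(A))\ge g(\delta^-(A))$ satisfies*

$$g'(\delta^+(A))\ge\tfrac12\,g(\delta^+(A)).$$

PROOF. For $B\subseteq Z\subseteq S$, let $\partial_ZB$ be the set of edges between $B$ and $Z\setminus B$, in either direction. We partition $S$ into pieces $Z$ such that

$$g(\partial_ZB)\ge8hj\min\{|B|,|Z\setminus B|\}\qquad\text{for all }B\subseteq Z. \tag{3}$$

Start with the single piece $S$, and put $\phi=16\Lambda hj$. To test a piece $Z$, give each edge $e$ of $G[Z]$ capacity $g(e)$ in both directions. Apply Theorem 2.1 with unit vertex weights and this $\phi$. If it returns a routing, then (1) implies (3).

Otherwise it returns $B$ with $g(\partial_ZB)<\phi\min\{|B|,|Z\setminus B|\}$. Split $Z$ into $B$ and $Z\setminus B$, and charge $\phi$ to each vertex of the smaller part. Each vertex is charged at most $\log_2|S|\le\Lambda$ times. Let $R$ be the set of edges between different final pieces. Then $g(R)\le\phi\Lambda|S|$, as claimed.

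Now fix $U$ and $A$, and consider a final piece $Z$. Every edge of $\partial_Z(A\cap Z)$ has an endpoint in the smaller of $A\cap Z$ and $Z\setminus A$. Sparsity and (3) give

$$g\big(U\cap\partial_Z(A\cap Z)\big)\le2jh\min\{|A\cap Z|,|Z\setminus A|\}\le\tfrac14\,g\big(\partial_Z(A\cap Z)\big).$$

Every edge outside $R$ lies within a piece. Summing over the pieces, we get

$$g\big((U\setminus R)\cap\delta^+(A)\big)\le\tfrac14\Big(g(\delta^+(A))+g(\delta^-(A))\Big)\le\tfrac12\,g(\delta^+(A)).\qquad\square$$

The lemma says nothing about sets that receive more weight than they send. Such sets impose no constraint on a single-commodity flow, and they do not occur in the routing of a product demand.

Fix a cluster $S$, and let its $i$th traversal run from $a_i$ to $z_i$, for $1\le i\le r_S$. A *matching at $S$* is a list of pairs $(a_i,z_{i'})$ in which no first index $i$ is repeated and no second index $i'$ is repeated. The vertices themselves may repeat. Put

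$$\gamma_0=36\Lambda^3 .$$

LEMMA 3.4. *Given a cluster $S$ and $j>0$, we can in polynomial time find a toll function $y_S$ on $G[S]$, of total value at most $16\Lambda^2\gamma_0\,j|S|$, such that every matching at $S$ with $K'$ pairs is $(K',j,\gamma_0,y_S)$-resilient in $G[S]$.*

PROOF. If $S$ is a leaf or has no traversals, take $y_S=0$. Otherwise $X_S\ne\emptyset$. Write $\nu=\nu_{X_S}$ and $W=\nu(S)$.

Let $v_i$ be the tail of the first edge of $X_S$ on the $i$th traversal. Let $\alpha(v)$ and $\mu(v)$ count the indices $i$ with $a_i=v$ and with $v_i=v$, respectively. Each edge is on at most $\Lambda$ paths of $\mathcal Q$, so $\mu\le\Lambda\nu$. Define three functions on the edges of $G[S]$:

- $g_1\le\Lambda$ is the total load of the subpaths from $a_i$ to $v_i$;
- $g_2\le4\Lambda$ is the load of the routing from Lemma 3.2;
- $g_3\le\Lambda$ is the total load of the subpaths from $v_i$ to $z_i$.

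Apply Lemma 3.3 to each function, obtaining sets $R_1,R_2,R_3$. Set

$$y_S=2g_1\mathbf 1_{R_1}+8\Lambda^2g_2\mathbf 1_{R_2}+2g_3\mathbf 1_{R_3}.$$

Its total is at most $16\Lambda^2j|S|\,(2\Lambda+32\Lambda^3+2\Lambda)\le16\Lambda^2\gamma_0j|S|$.

Fix a matching and a $j$-sparse set $U$. Let $g_1',g_2',g_3'$ be the corresponding functions from Lemma 3.3. We route the matching in three parts.

**From the entrances:** For every $A\subseteq S$,

$$\alpha(A)-\mu(A)=g_1(\delta^+(A))-g_1(\delta^-(A)).$$

If this quantity is positive, Lemma 3.3 applies and gives $2g_1'(\delta^+(A))\ge\alpha(A)-\mu(A)$. Otherwise that inequality is trivial. By the max-flow min-cut theorem, the capacities $2g_1'$ support a flow in which each index $i$ sends one unit from $a_i$, and each vertex $v$ receives $\mu(v)$ units in total.

Decompose this flow into paths, and let $p_i(v)$ be the amount that index $i$ delivers to $v$. Then $p_i$ is a probability distribution, and $\sum_ip_i=\mu$.

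**To the exits:** The same argument applies to $g_3$, with supplies $\mu$ and one unit of demand at $z_i$ for each index $i$. It gives a flow within the capacities $2g_3'$ in which index $i$ receives $q_i(v)$ units from $v$. Again $q_i$ is a probability distribution, and $\sum_iq_i=\mu$.

**In between:** By (1), Lemma 3.3 applies to $g_2$ for every set $A$, and gives

$$g_2'(\delta^+(A))\ge\tfrac14\min\{\nu(A),\nu(S\setminus A)\}.$$

So Theorem 2.1, with capacities $g_2'$ and $\phi=1/4$, cannot return a cut. The product demand of $\nu$ can therefore be routed with load at most $4\Lambda g_2'$.

For a pair $(a_i,z_{i'})$ of the matching, we must move one unit from the distribution $p_i$ to the distribution $q_{i'}$. First send $p_i(u)\nu(v)/W$ from $u$ to $v$, for all $u,v$. Then send $\nu(v)q_{i'}(u)/W$ from $v$ to $u$, for all $u,v$. No index is repeated on either side of the matching, and $\mu\le\Lambda\nu$. The sum of all these demands is thus at most $2\Lambda$ times the product demand. It can be routed with load at most $8\Lambda^2g_2'$.

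Concatenating the three parts routes one unit for each pair of the matching, with load at most

$$2g_1'+8\Lambda^2g_2'+2g_3'.$$

This is at most $\gamma_0$ on every edge, and it equals $y_S$ on $U$. Hence (R₁) and (R₂) hold. $\square$

### 3.4 Step 4: The Final Routing

We now prove Theorem 1.2. Put

$$\gamma=\Lambda\gamma_0=36\Lambda^4,\qquad b=\Big\lceil(64\Lambda^2n)^{1/(c+1)}\Big\rceil .$$

Then

$$\frac{4\Lambda^2nK}{b}\le\frac{Kb^c}{16}. \tag{4}$$

There are two cases, depending on the number $T$ of traversals.

LEMMA 3.5. *If $T\le Kb^c/16$, we can connect at least $K/(4\gamma b)$ input pairs with congestion $c$.*

PROOF. Put $j=K/(4\gamma b)$. Compute $y_S$ for every cluster by Lemma 3.4, and extend it by zero outside $G[S]$. Let $y_0(e)$ be the number of paths of $\mathcal Q$ that have $e$ as a forward edge. Define

$$y=y_0+\sum_Sy_S .$$

We claim that the pairs served by $\mathcal Q$ are $(K,j,\gamma,y)$-resilient in $G$. Fix a $j$-sparse set $U$. In each cluster $S$, apply Lemma 3.4 to the edges of $U$ inside $S$ and to the matching of all pairs $(a_i,z_i)$. Replace each traversal by the resulting unit flow, and keep all forward edges.

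An edge receives load at most $\Lambda\le\gamma_0$ as a forward edge, and at most $\gamma_0$ from each of at most $\Lambda-1$ clusters. This gives (R₁). An edge $e\in U$ receives load at most $y_0(e)+\sum_Sy_S(e)$, which gives (R₂).

By (2) and (4),

$$y(E)\le T+16\Lambda^2\gamma_0j\cdot\Lambda n=T+\frac{4\Lambda^2nK}{b}\le\frac{Kb^c}{8}.$$

Lemma 3.1 now gives the required paths. $\square$

LEMMA 3.6. *If $T>Kb^c/16$, we can connect at least $K/(6\gamma b)$ input pairs by edge-disjoint paths.*

PROOF. By (4), $\sum_Sr_S>4\Lambda^2nK/b$. By (2), some cluster $S$ therefore satisfies

$$r_S\ge\frac{4\Lambda K|S|}{b}.$$

Renumber the input pairs so that, for $1\le i\le r_S$, the path of $(s_i,t_i)$ contains the traversal of $S$ from $a_i$ to $z_i$. Let $E^-$ be the set of edges on the subpaths from $s_i$ to $a_i$. Let $E^+$ be the set of edges on the subpaths from $z_i$ to $t_i$.

By Observation 1, every edge of $E^-$ has its tail before $S$. Every edge of $E^+$ has its tail in or after $S$, and its head after $S$. Hence $E^-$, $E^+$ and the edge set of $G[S]$ are pairwise disjoint.

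**Outside the cluster:** Build an auxiliary network from disjoint copies of $(V,E^+)$ and $(V,E^-)$, whose vertices are written $v^+$ and $v^-$. Add a source $\sigma$ and a sink $\tau$. For each $i\le r_S$, add three edges labeled $i$:

$$\sigma\to z_i^+,\qquad t_i^+\to s_i^-,\qquad a_i^-\to\tau .$$

All edges have capacity 1. For each $i$, send $1/\Lambda$ units along

$$\sigma\to z_i^+\rightsquigarrow t_i^+\to s_i^-\rightsquigarrow a_i^-\to\tau,$$

using the two outer subpaths of the $i$th path. This is a feasible flow of value $r_S/\Lambda$. An integral maximum flow therefore gives $K'$ edge-disjoint paths from $\sigma$ to $\tau$, where

$$K'\ge\frac{r_S}{\Lambda}\ge\frac{4K|S|}{b}.$$

No edge returns from the second copy to the first. So each of these paths uses exactly one added edge of each kind, say with labels $i''$, $i$ and $i'$, in that order. It supplies a path from $s_i$ to $a_{i'}$ in $E^-$, and a path from $z_{i''}$ to $t_i$ in $E^+$. All the supplied paths are edge-disjoint. Labels of the same kind are distinct, so the input pairs $i$ are distinct, and the $K'$ pairs $(a_{i'},z_{i''})$ form a matching at $S$.

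**Inside the cluster:** Put $b'=6\Lambda|S|$ and $j'=K'/(4\gamma_0b')$. By Lemma 3.4, this matching is $(K',j',\gamma_0,y_S)$-resilient for a toll function of total value at most

$$16\Lambda^2\gamma_0j'|S|=\frac{4\Lambda^2|S|K'}{b'}\le\frac{K'b'}{8}.$$

Apply Lemma 3.1 in $G[S]$ with base $b'$ and congestion 1. It connects at least $j'$ pairs of the matching by edge-disjoint paths, and

$$j'\ge\frac{4K|S|/b}{24\Lambda\gamma_0|S|}=\frac{K}{6\gamma b}.$$

Attach to each of these paths its two paths in $E^-$ and $E^+$. The resulting walks are edge-disjoint and connect distinct input pairs. Shorten them to paths. $\square$

Recall that $K\ge F/8$ and $\gamma=O(\log^4n)$. Since $c\ge1$, we also have $b=O(n^{1/(c+1)}\log n)$. In both cases, the number of pairs connected is therefore at least

$$\frac{F}{48\gamma b}=\Omega\!\left(\frac{F}{n^{1/(c+1)}\log^5n}\right).$$

The algorithm solves (LP), makes polynomially many calls to Theorem 2.1, and computes shortest paths and at most one maximum flow. It is deterministic and runs in polynomial time. This proves Theorem 1.2. The case $c=1$, together with the $\Omega(\sqrt n)$ lower bound of [10], proves Theorem 1.1.

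## 4. UNSPLITTABLE FLOW

We now prove Theorem 1.3. Let $u_e$ be the capacity of edge $e$, and let $d_i$ and $w_i$ be the demand and profit of pair $i$. Put $u=\min_eu_e$, so that $d_i\le u$ for all $i$. The relaxation maximizes $\sum_iw_i\sum_{p\in\mathcal P_i}f_p$ over $f\ge0$, subject to

$$\sum_{p\in\mathcal P_i}f_p\le1\quad\forall i,\qquad\qquad\sum_id_i\sum_{p\in\mathcal P_i:\,e\in p}f_p\le u_e\quad\forall e .$$

Discard the pairs that have no connecting path. Fix an optimal solution, of value $F^*$, and let $w_{\max}$ be the largest remaining profit. Any single pair can be routed, so $F^*\ge w_{\max}$. Pairs with profit below $w_{\max}/(2k)$ thus contribute at most $F^*/2$, and we discard them too.

Put all pairs with $d_i\le u/k$ in one class. They can all be routed together, along arbitrary simple paths. Divide the other pairs into $O(\log^2k)$ classes. Within each class, profits differ by a factor of at most 2, and demands lie in an interval $(\Delta/2,\Delta]$ with $\Delta\le u$. Some class contributes $\Omega(F^*/\log^2k)$ to the fractional solution. If it is the class of small demands, we are done.

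Otherwise, replace each edge $e$ by $\lfloor u_e/\Delta\rfloor\ge u_e/(2\Delta)$ parallel unit edges. The variables $f_p$ of the chosen class sum to at most $2u_e/\Delta$ on $e$. Dividing them by 4 therefore gives a feasible solution of (LP) for this class in the new graph. Apply Theorem 1.1.

The resulting paths place at most $u_e/\Delta$ demands, each of size at most $\Delta$, on the edge $e$. So they form a feasible unsplittable flow. Profits within the class differ by a factor of at most 2, so the total profit is

$$\Omega\!\left(\frac{F^*}{\sqrt n\,\log^5n\,\log^2k}\right).$$

This completes the proof of Theorem 1.3.
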